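# Can Zeroth-Order Frank-Wolfe Methods Stay Feasible for Free on Non-Convex Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Frank-Wolfe methods keep their iterates feasible, but their finite differences usually evaluate the objective outside the feasible set. We ask what it costs to forbid this when the set is known only through its linear oracle and function values carry errors of size $\delta$. At high accuracy the cost is at most logarithmic. For every convex body in $\mathbb R^d$ and every $\epsilon\le 1/d$, our method reaches Frank-Wolfe gap $O(\epsilon)$ on a non-convex sum of $n$ functions with $\tilde O(n^{1/2}d/\epsilon^2+nd/\epsilon)$ feasible queries and $O(1/\epsilon^2)$ linear oracle calls. It needs no interior ball, barrier or projection. It tolerates errors of order $\epsilon^2/\sqrt d$ up to logarithms, which improves on coordinate-wise differences by a factor $\sqrt d$ and is optimal even among methods that query anywhere. We also determine, at every accuracy, the largest error that polynomially many feasible queries and linear oracle calls can tolerate. It is $\tilde\Theta(\min\{\epsilon^2/\sqrt d,\ \epsilon/d\})$.

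## 1. Introduction

We study the problem

$$\min_{x\in\Omega}F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\Omega\subset\mathbb R^d$ is a convex body and the $f_i$ are smooth, possibly non-convex, and *defined only on $\Omega$*. For example, $x$ may be an allocation of resources and $f_i(x)$ the output of a simulator in scenario $i$. A negative allocation cannot be simulated, and the output has finite precision.

Zeroth-order Frank-Wolfe methods were analyzed by Balasubramanian & Ghadimi (2018) and Sahu et al. (2019). The FZFW method of Gao & Huang (2020) reaches Frank-Wolfe gap $\epsilon$ with $O(n^{1/2}d/\epsilon^2)$ amortized function queries and $O(1/\epsilon^2)$ linear oracle calls. Huang et al. (2020) obtain the same query bound, Ye et al. (2025) reduce the work per iteration, and Veprikov et al. (2024) allow inexact values.

Gao & Huang assume smoothness only on $\Omega$. However, their estimator evaluates $f_i(x\pm\mu e_j)$, and these points can leave $\Omega$ when $x$ is near the boundary. With exact values this is easy to repair, since arbitrarily short differences can be taken at an interior point. With inexact values, short differences carry no information, and the shape of $\Omega$ matters.

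The usual remedy shrinks $\Omega$ toward a known interior ball (Flaxman et al., 2005; Garber & Kretzu, 2020), so the tolerated error deteriorates with the radius of that ball. Sampling from Dikin ellipsoids requires a self-concordant barrier (Abernethy et al., 2008). The feasible interpolation method of Hough & Roberts (2022) requires projections. This leads to our first question: *can a method with only a linear oracle keep the rate of FZFW, stay inside an arbitrary body, and lose nothing in precision?* We show that it can when $\epsilon\le1/d$.

There are two difficulties. Gradient information is poor in directions where the iterate is close to the boundary, and these may be the directions in which it should move. In addition, variance reduction reuses old estimates, which were accurate only in the directions available when they were made.

Our second question is: *what is the largest error that any efficient method can tolerate?* For Lipschitz convex minimization, Belloni et al. (2015) tolerate $\epsilon/d$, and Risteski & Li (2016) identify the threshold $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ on well-conditioned bodies. Loginov et al. (2026) study admissible noise for highly smooth functions. These results do not give stationarity on an arbitrary body accessed by linear optimization, and we settle that case up to logarithms.

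Table 1 compares the guarantees. Our contributions are the following.

- An interior zeroth-order Frank-Wolfe method (IZFW) keeps the query rate of FZFW up to logarithms. For $\epsilon\le1/d$ it also keeps the linear oracle count and has nearly optimal error tolerance.
- A sliding method (IZCGS) tolerates error $\min\{\epsilon^2/\sqrt d,\epsilon/d\}$ at every accuracy.
- Two lower bounds show that neither term in this minimum can be improved beyond logarithms.

*Table 1. Guarantees up to logarithms, for $n\le\epsilon^{-2}$ or bounded gradient variance.*

| Method | Feasible queries | FQO | LO | Tolerated error |
|---|---|---|---|---|
| FZFW | no | $n^{1/2}d/\epsilon^2$ | $1/\epsilon^2$ | $\epsilon^2/d$ (Remark 1) |
| IZFW | yes | $n^{1/2}d/\epsilon^2$ | $1/\epsilon^2+d/\epsilon$ | $\min\{\epsilon^2/\sqrt d,\ \epsilon/d^{3/2}\}$ |
| IZCGS | yes | polynomial | polynomial | $\min\{\epsilon^2/\sqrt d,\ \epsilon/d\}$ |

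## 2. Preliminaries

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz on $\Omega$.

**Assumption 2.** The set $\Omega$ is compact and convex, with non-empty interior and diameter at most $D$, and $d\ge3$. It may be arbitrarily thin.

**Assumption 3.** The observed values are fixed measurable functions $\tilde f_i$ with $|\tilde f_i-f_i|\le\delta$ on $\Omega$.

We rescale so that $L=D=1$. Thus $\delta$ and $\epsilon\in(0,1]$ are measured in units of $LD^2$. Let $\Delta\ge1$ and $G\ge1$ be known upper bounds on $\max_\Omega F-\min_\Omega F$ and $\max_\Omega\|\nabla F\|$. We write $\|a\|_M^2=a^\top Ma$, and $f_S$ for the average over a multiset $S$ of components. The notation $\tilde O$ hides powers of $\log(d\Delta/\epsilon)$.

**Convergence Criterion.** We use the Frank-Wolfe gap

$$\mathcal G(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle.$$

**Oracle Model.** An algorithm learns about the problem through two oracles.

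- The function query oracle (FQO) returns $\tilde f_i(x)$ for a chosen $i$ and $x\in\Omega$.
- The linear oracle (LO) returns a maximizer of $\langle c,u\rangle$ over $u\in\Omega$, with a fixed measurable rule for ties.

## 3. Feasible Zeroth-Order Methods for Constrained Non-Convex Problems

### 3.1. Feasible Gradient Estimator

Set

$$\gamma=\min\Big\{\epsilon,\frac1{200d}\Big\},\qquad s=\frac\gamma{\sqrt d},\qquad K=\Big\lceil\frac\Delta{\gamma\epsilon}+100d\log d\Big\rceil,$$

and let $H=\lceil\log_2K\rceil$ and $\kappa=800(H+1)$.

A *frame* is a pair $(x,Z)$, where $Z\in\mathbb R^{d\times m}$ has rank $d$ and $x+Z[-1,1]^m\subseteq\Omega$. It determines two matrices:

$$A=ZZ^\top,\qquad N=(A^{-1}+s^{-2}I)^{-1}.$$

We sample with covariance at most $N/\kappa^2$. The bound $N\preceq A$ keeps samples feasible with high probability, and $N\preceq s^2I$ limits the effect of curvature.

Let $f$ be an average of components, and let $B\in\mathbb R^{d\times j}$ satisfy $BB^\top\preceq N$, with $j\le d$. The estimator $\mathrm{Est}(f,x,B)$ of $B^\top\nabla f(x)$ has three steps.

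1. Draw a standard Gaussian $\Xi\in\mathbb R^{16j\times j}$ conditioned on $\sigma_{\min}(\Xi)\ge\sqrt j$. For each row $\xi_l$, put $U_l=B\xi_l/\kappa$.
2. If $\|Z^\top A^{-1}U_l\|_\infty>1$ for some $l$, halt the algorithm.
3. Compute $y_l=\frac\kappa2[\tilde f(x+U_l)-\tilde f(x-U_l)]$ and return the least-squares solution $\Xi^+y$.

Since $U_l=Z(Z^\top A^{-1}U_l)$, step 2 ensures that no query ever leaves $\Omega$. The full gradient estimator is

$$\hat\nabla f(x)=N^{-1/2}\,\mathrm{Est}(f,x,N^{1/2}).$$

**Remark 1.** With its best step length, the coordinate-wise estimator has error $O(\sqrt{d\delta})$ (see Berahas et al., 2022). This is sharp. The function $f(x)=\sum_j\delta\sin(x_j/\sqrt\delta)$ is 1-smooth and lies within $\delta$ of zero on every axis, yet $\|\nabla f(0)\|=\sqrt{d\delta}$. That estimator therefore needs $\delta=O(\epsilon^2/d)$ to guarantee accuracy $\epsilon$.

### 3.2. Interior Zeroth-Order Frank-Wolfe Method

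Each step of Algorithm 1 moves the iterate and appends the direction of motion to the frame. Let $q$ be the power of two in $[\sqrt n\,\epsilon/\gamma,\ 2\sqrt n\,\epsilon/\gamma)$. Estimates at $x_k$ always use the frame $(x_k,Z_k)$ and fresh randomness.

**Algorithm 1 (IZFW).** Construct $(x_0,Z_0)$ by Lemma 1. For $k=0,\dots,K-1$:

1. If $q$ divides $k$, set $v_k=\hat\nabla F(x_k)$ and go to step 4.
2. Let $2^\ell$ be the largest power of two dividing $k$, and put $k'=k-2^\ell$. Sample a multiset $S$ of $\lfloor(\kappa2^\ell\gamma/\epsilon)^2\rfloor$ independent uniform components. Set
$$w=v_{k'}+\hat\nabla f_S(x_k)-\hat\nabla f_S(x_{k'}),$$
with $w=v_{k'}$ if $S$ is empty.
3. Let the columns of $E$ be orthonormal eigenvectors of $N_k^{1/2}N_{k'}^{-1}N_k^{1/2}$ for all eigenvalues above $1+1/\kappa$. Set
$$v_k=N_k^{-1/2}\big[(I-EE^\top)N_k^{1/2}w+E\,\mathrm{Est}(F,x_k,N_k^{1/2}E)\big],$$
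with $v_k=w$ if there are no such eigenvalues.
4. Draw $\omega_k$ uniformly from the unit sphere, and put $c_k=10\epsilon\gamma A_k^{-1/2}\omega_k$. With two LO calls, find
$$u_k\in\arg\max_{u\in\Omega}\ \langle v_k,x_k-u\rangle+|\langle c_k,u-x_k\rangle|.$$
5. Put $h_k=(u_k-x_k)/\max\{1,\gamma\|u_k-x_k\|_{A_k^{-1}}\}$ and update
$$x_{k+1}=x_k+\gamma h_k,\qquad Z_{k+1}=[(1-2\gamma)Z_k,\ \gamma h_k].$$

Return $x_\alpha$, with $\alpha$ uniform on $\{0,\dots,K-1\}$.

Step 2 is a nested form of recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018; Zhou et al., 2018). Step 3 remeasures the gradient only in directions where the frame has grown. The random bonus in step 4 and our determinant argument are adapted from linear bandits (Dani et al., 2008; Agrawal & Goyal, 2013). The idea that an unproductive step improves the sampling geometry appears in Scheinberg & Toint (2010).

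**Theorem 1.** *Under Assumptions 1–3, suppose that*

$$\delta\le\frac1{\kappa^2}\min\Big\{\frac{\epsilon^2}{\sqrt d},\ \frac{\epsilon}{200d^{3/2}}\Big\}.$$

*Then Algorithm 1 makes only feasible queries, and $\mathcal G(x_\alpha)\le130\epsilon$ with probability at least $2/3$. Its FQO and LO counts are, respectively,*

$$\tilde O\Big(\frac{\Delta n^{1/2}d}{\epsilon^2}+\frac{\Delta nd}\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac\Delta{\epsilon^2}+\frac{\Delta d}\epsilon+d\log d\Big).$$

The proof is in Section 5.1. Its main point is that the frame shrinks slowly and always fits inside $\Omega$, so its total growth in log-determinant is $\tilde O(\Delta d/\epsilon)$. This one bound limits both the number of shortened steps and the number of remeasured directions.

**Corollary 1.** *Let $\Delta=O(1)$. Suppose that $n\le\epsilon^{-2}$, or that $\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\le\sigma^2$ on $\Omega$ for a known $\sigma=O(1)$. Then the guarantee of Theorem 1 is attained with $\tilde O(n^{1/2}d/\epsilon^2)$ queries. If $\epsilon\le1/d$, the LO count is $O(1/\epsilon^2)$ and the tolerated error is $\epsilon^2/\sqrt d$ up to logarithms.*

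*Proof.* If $n\le\epsilon^{-2}$, the first FQO term dominates. Otherwise, replace $F$ in steps 1 and 3 by a fresh average of $n'=\lceil(\kappa\sigma/\epsilon)^2\rceil$ components, and replace $n$ by $n'$ in $q$. Each such estimate gains an error of at most $\epsilon s/\kappa$ in root mean square, for which recursion (3) below has room. The FQO becomes $\tilde O(d/\epsilon^3)\le\tilde O(n^{1/2}d/\epsilon^2)$. The last claim follows by substitution. ∎

### 3.3. Interior Zeroth-Order Conditional Gradient Sliding Method

For $\epsilon>1/d$, more error can be tolerated at a higher polynomial cost. Translate one LO output to the origin, so that $0\in\Omega$ and $\Omega$ lies in the unit ball $\mathcal B$. Set

$$\delta_*=\min\Big\{\frac{\epsilon^2}{\sqrt d},\frac\epsilon d\Big\},\qquad T=4\delta_*,\qquad r=\frac\epsilon{\sqrt d},\qquad\Lambda=\frac{2G^2}{\delta_*}.$$

For $y\in\mathcal B$, the inner conditional gradient procedure of Lan & Zhou (2016), started at $0$, uses $O(\Lambda/\delta_*)$ LO calls to find $w(y)\in\Omega$ with

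$$\max_{u\in\Omega}\ \Lambda\langle w(y)-y,\ w(y)-u\rangle\le\delta_*.\tag{2}$$

Thus $\tilde M(y)=\tilde F(w(y))+\frac\Lambda2\|y-w(y)\|^2$ can be evaluated with $n$ feasible queries. Define a density on $\mathcal B$ by

$$\tilde p_x(y)\propto\exp\Big(-\frac{\tilde M(y)}T-\frac{\|y-x\|^2}{2r^2}\Big).$$

**Algorithm 2 (IZCGS).** Start at $x_0=0$. For $0\le k<K'=\lceil4/r^2\rceil$, let $x_{k+1}$ be the average of $\lceil1/r^2\rceil$ independent samples from $\tilde p_{x_k}$, generated by Lemma 3. Choose $\alpha$ uniformly from $\{0,\dots,K'-1\}$, draw $Y\sim\tilde p_{x_\alpha}$, and return $w(Y)$.

The outer loop is descent on a local entropy in the sense of Chaudhari et al. (2017).

**Theorem 2.** *Under Assumptions 1–3 with $\delta\le\delta_*$, Algorithm 2 returns a point of gap $O(\epsilon)$ with probability at least $2/3$. It uses $n\cdot\mathrm{poly}(d,G,1/\epsilon)$ feasible queries and $\mathrm{poly}(d,G,1/\epsilon)$ LO calls.*

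The proof is in Section 5.2. The temperature $T$ must be at least the error level. It contributes $dT$ to the gap directly, and the errors contribute $O(T/r)$ by displacing the mean of $\tilde p_x$. These two contributions give the two terms of $\delta_*$.

### 3.4. Optimality of the Error Tolerance

**Theorem 3.** *Let $\epsilon\le1/10$ and $\mu=\sqrt{2\log(6Q+6)/d}\le1/4$. Consider a randomized algorithm making at most $Q$ oracle calls. In each case below, there is an instance with $G=\Delta=1$ on which it fails, with probability at least $2/3$, to return a feasible point of gap at most $\epsilon$.*

*(a) $\delta\ge100\mu\epsilon^2$. This holds even if $\Omega$ is a known ball and queries are allowed everywhere.*

*(b) $\delta\ge2\mu^2\epsilon$. This holds even if $F$ is linear and a membership oracle is also available.*

The proof is in Section 5.3. It hides a random direction, as in Singer & Vondrák (2015) and Risteski & Li (2016). Localized versions of that argument, like the one in (a), also appear in Loginov et al. (2026).

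**Corollary 2.** *Let $G=O(1)$ and $d^{-O(1)}\le\epsilon\le1/10$. The largest error under which polynomially many feasible queries and LO calls reach gap $\epsilon$ on every convex body is $\tilde\Theta(\min\{\epsilon^2/\sqrt d,\epsilon/d\})$.*

*Proof.* Apply Theorem 2 with a constant multiple of $\epsilon$. Then apply Theorem 3 with $n=1$ and $Q=d^{O(1)}$, so that $\mu=O(\sqrt{\log d/d})$. ∎

## 4. Conclusion

At accuracies $\epsilon\le1/d$, restricting queries to the feasible set preserves the oracle complexities of FZFW and the best possible error tolerance, up to logarithms. At coarser accuracies we determined the error threshold, but attaining it at the rate of FZFW remains open. Our results concern oracle complexity. The algorithms use dense linear algebra or sampling, and we have not tested them numerically.

## 5. Supplemental Materials

### 5.1. Proof of Theorem 1

We analyze a virtual run that never halts. Whenever $U_l$ fails the feasibility test, this run receives the exact value $y_l=\langle B^\top\nabla f(x),\xi_l\rangle$. There are at most $3K$ estimator calls, and each frame has at most $d+K\le2K$ columns. By Lemma 2, the real and virtual runs differ with probability at most $384K^3e^{-\kappa^2/2}\le0.01$.

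**Growth of the frame.** Each $(x_k,Z_k)$ is a frame by induction. Indeed, for $\|t\|_\infty\le1$ and $|\tau|\le1$,

$$x_{k+1}+Z_{k+1}\binom t\tau=(1-2\gamma)(x_k+Z_kt)+2\gamma\Big(x_k+\frac{1+\tau}2h_k\Big)\in\Omega.$$

Put $A_k'=(1-2\gamma)^2A_k$, so that $A_{k+1}=A_k'+\gamma^2h_kh_k^\top$. Define

$$\psi_k=\log\det A_{k+1}-\log\det A_k'\ \ge\ \log\big(1+\gamma^2\|h_k\|^2_{A_k^{-1}}\big).$$

Lemma 1 and $(1-2\gamma)^2\ge e^{-5\gamma}$ give

$$\sum_{k<K}\psi_k\le3d\log d+5\gamma dK\le0.055K.$$

Call step $k$ *shortened* if $\gamma\|u_k-x_k\|_{A_k^{-1}}>1$. Such a step has $\psi_k\ge\log2$, so at most $0.08K$ steps are shortened.

**Estimation error.** Write $e_k=v_k-\nabla F(x_k)$, $\mathcal E_k=(\mathbb E\|e_k\|_{N_k}^2)^{1/2}$ and $\nu=\epsilon s/\kappa$. The hypothesis on $\delta$ says that $\kappa\delta\le\nu$. If $q$ divides $k$, Lemma 2 gives $\mathcal E_k\le12\nu$.

Otherwise, put $P=I-EE^\top$ and $B=N_k^{1/2}E$. Then

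$$N_k^{1/2}e_k=PN_k^{1/2}\big(w-\nabla F(x_k)\big)+E\big(\mathrm{Est}(F,x_k,B)-B^\top\nabla F(x_k)\big).$$

The last term has root mean square at most $12\nu$. The choice of $E$ gives $PN_k^{1/2}N_{k'}^{-1}N_k^{1/2}P\preceq(1+1/\kappa)I$. Hence, for every vector $a$,

$$\|PN_k^{1/2}a\|\le\min\big\{\sqrt{1+1/\kappa}\,\|a\|_{N_{k'}},\ \|a\|_{N_k},\ s\|a\|\big\}.$$

The vector $w-\nabla F(x_k)$ is a signed sum of four terms, with the following root mean square bounds.

- The inherited error $e_{k'}$ has size $\mathcal E_{k'}$ in the $N_{k'}$-norm.
- The error of $\hat\nabla f_S(x_{k'})$ has size at most $12\nu$ in the $N_{k'}$-norm.
- The error of $\hat\nabla f_S(x_k)$ has size at most $12\nu$ in the $N_k$-norm.
- The sampling error of the exact gradient difference has Euclidean size at most $2^\ell\gamma/\sqrt{|S|}\le2\epsilon/\kappa$, because $\|x_k-x_{k'}\|\le2^\ell\gamma$.

If $S$ is empty, the two middle terms vanish and the last is at most $2^\ell\gamma<\epsilon/\kappa$. In either case, Minkowski's inequality gives

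$$\mathcal E_k\le\sqrt{1+1/\kappa}\,(\mathcal E_{k'}+40\nu).\tag{3}$$

The map $k\mapsto k'$ deletes one nonzero binary digit, so it reaches a multiple of $q$ within $H$ applications. Therefore $\mathcal E_k\le80(H+1)\nu=\epsilon s/10$. Setting $\zeta_k=\|e_k\|_{N_k}/(\epsilon s)$, we obtain

$$\mathbb E\zeta_k^2\le0.01,\qquad|\langle e_k,h\rangle|\le\zeta_k\epsilon\big(\|h\|+s\|h\|_{A_k^{-1}}\big)\quad\text{for all }h.\tag{4}$$

**Descent.** Since $\|h_k\|\le1$ and $\gamma\|h_k\|_{A_k^{-1}}\le1$, we have $|\langle c_k,h_k\rangle|\le10\epsilon$ and $|\langle e_k,h_k\rangle|\le2\zeta_k\epsilon$. The objective in step 4 is positively homogeneous in $u-x_k$ and nonnegative at $u_k$. Thus every step satisfies

$$\langle\nabla F(x_k),h_k\rangle\le10\epsilon+2\zeta_k\epsilon.$$

Let $u_k^*$ attain $\mathcal G(x_k)$. Call step $k$ *regular* if it is not shortened, $\zeta_k\le1$, and

$$|\langle c_k,u_k^*-x_k\rangle|\ge\epsilon s\|u_k^*-x_k\|_{A_k^{-1}}.\tag{5}$$

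A coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$, and $\omega_k$ is independent of $(x_k,A_k)$. Hence (5) fails with probability at most $0.1$. At a regular step, (4), (5) and the optimality of $u_k$ give

$$\begin{aligned}\mathcal G(x_k)&\le\langle v_k,x_k-u_k^*\rangle+|\langle c_k,u_k^*-x_k\rangle|+\epsilon\\&\le-\langle v_k,h_k\rangle+11\epsilon\\&\le-\langle\nabla F(x_k),h_k\rangle+11\epsilon+2\zeta_k\epsilon.\end{aligned}$$

Let $R_k$ be the indicator that step $k$ is regular. By smoothness, every step satisfies

$$F(x_{k+1})\le F(x_k)-\gamma R_k\mathcal G(x_k)+\gamma\epsilon(11+2\zeta_k)+\gamma^2/2.$$

Summing and using $K\gamma\ge\Delta/\epsilon$, we get $\mathbb E[R_\alpha\mathcal G(x_\alpha)]\le13\epsilon$. By Markov's inequality, $R_\alpha\mathcal G(x_\alpha)>130\epsilon$ has probability at most $0.1$. Also $\Pr(R_\alpha=0)\le0.08+0.01+0.1$. Including the probability of halting, the total failure probability is at most $0.3$.

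**Oracle counts.** There are $2d+2K$ LO calls, and $K\gamma=\tilde O(\Delta/\epsilon)$.

Step 1 uses at most $32nd(1+K/q)=O(nd+\sqrt n\,dK\gamma/\epsilon)$ queries. Each level $\ell$ occurs at most $K/2^\ell$ times, so step 2 uses at most

$$\sum_{2^\ell<q}\frac K{2^\ell}\cdot64d\Big(\frac{\kappa2^\ell\gamma}\epsilon\Big)^2\le128\kappa^2\sqrt n\,d\,\frac{K\gamma}\epsilon.$$

Step 3 uses $32nj_k$ queries at iteration $k$, where $j_k$ is the number of columns of $E$. Put $\Psi_k=\log\det N_k+5\gamma dk$. From $A_{k+1}\succeq e^{-5\gamma}A_k$ we get $N_{k+1}\succeq e^{-5\gamma}N_k$, so $\Psi_k$ is nondecreasing. Moreover, each eigenvalue $\lambda$ of $N_{k'}^{-1}N_k$ satisfies $\log\lambda+5\gamma(k-k')\ge0$. Summing over the eigenvalues gives

$$j_k\log(1+1/\kappa)\le\Psi_k-\Psi_{k'}.$$

For a fixed level, the intervals $(k',k]$ are disjoint. Hence $\sum_kj_k\le2\kappa H(\Psi_K-\Psi_0)$.

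To bound the right side, write $N(A)=(A^{-1}+s^{-2}I)^{-1}$, so that $\log\det N(A)=\log\det A-\log\det(I+A/s^2)$. Since $N(A_k')\preceq N_k$ and $A_k'\preceq A_{k+1}$,

$$\log\det N_{k+1}-\log\det N_k\le\log\det N(A_{k+1})-\log\det N(A_k')\le\psi_k.$$

Thus $\Psi_K-\Psi_0\le3d\log d+10\gamma dK$, and step 3 uses $\tilde O(\Delta nd/\epsilon)$ queries in total. ∎

### 5.2. Proof of Theorem 2

**The envelope.** Define

$$M(y)=\min_{z\in\Omega}\Big\{F(z)+\frac\Lambda2\|y-z\|^2\Big\}.$$

Since $\Lambda\ge2$, the minimizer $z(y)$ is unique and $\nabla M(y)=\Lambda(y-z(y))$. Adding the optimality conditions at two points shows that $z(\cdot)$ is Lipschitz with constant $\Lambda/(\Lambda-1)\le2$. It follows that $M+\|\cdot\|^2$ is convex. For $z=z(y)$ and $u\in\Omega$, optimality also gives

$$\langle\nabla F(z),z-u\rangle\le\langle\nabla M(y),z-u\rangle\le\langle\nabla M(y),y-u\rangle.\tag{6}$$

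Write $w=w(y)$ and $\rho=\|z-w\|$. Expanding $\|y-z\|^2$ around $w$ and using (2),

$$0\le F(w)+\frac\Lambda2\|y-w\|^2-M(y)\le\delta_*+G\rho-\frac\Lambda2\rho^2.$$

Consequently $|\tilde M-M|\le\delta+\frac54\delta_*\le T$ and $G\rho\le2\delta_*$. Since $\mathcal G$ is $(G+1)$-Lipschitz, $\mathcal G(w)\le\mathcal G(z)+4\epsilon$.

**The gap of a sample.** Fix $x\in\mathcal B$ and put $\lambda=T/r^2\ge4$. Define $p_x\propto e^{-V}$ as we defined $\tilde p_x$, with $M$ in place of $\tilde M$. Then $\tilde p_x\le e^2p_x$.

The potential $V$ is $1/(2r^2)$-strongly convex, so the Brascamp–Lieb inequality gives $\mathrm{Cov}(p_x)\preceq2r^2I$. Let $m$ and $\tilde m$ be the means of $p_x$ and $\tilde p_x$. For each unit vector $a$,

$$\langle a,\tilde m-m\rangle^2\le e^2\,\mathbb E_{p_x}\langle a,Y-m\rangle^2\le2e^2r^2,$$

so $\|\tilde m-m\|\le4r$.

For $u\in\Omega$, the field $(y-u)e^{-V(y)}$ has nonnegative outward flux through $\partial\mathcal B$. The divergence theorem gives $\mathbb E_{p_x}\langle\nabla V(Y),Y-u\rangle\le d$. Combining this with (6),

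$$\mathbb E_{p_x}\langle\nabla F(z(Y)),z(Y)-u\rangle\le dT-\lambda\,\mathbb E_{p_x}\langle Y-x,Y-u\rangle\le dT+2\lambda\|m-x\|.$$

Choose $u$ to minimize $\langle\nabla F(z(m)),\cdot\rangle$ over $\Omega$. By smoothness,

$$\mathcal G(z(Y))\le\langle\nabla F(z(Y)),z(Y)-u\rangle+2\|Y-m\|.$$

We have $dT\le4\epsilon$, $\lambda r\le4\epsilon$ and $\mathbb E_{p_x}\|Y-m\|\le\sqrt2\,\epsilon$. Because $\mathcal G\ge0$, changing measure yields

$$\mathbb E_{\tilde p_x}\mathcal G(w(Y))\le e^2\big(43\epsilon+2\lambda\|\tilde m-x\|\big).\tag{7}$$

**The outer loop.** Let $\Phi(x)$ be minus the logarithm of the normalizing integral of $\tilde p_x$. Since $0\le\|y-x\|^2\le4$, it varies by at most $2/r^2$ on $\mathcal B$. Jensen's inequality gives

$$\Phi(x')-\Phi(x)\le\frac{\|x'-\tilde m\|^2-\|x-\tilde m\|^2}{2r^2}.$$

Suppose first that sampling is exact, and let $\tilde m_k$ be the mean of $\tilde p_{x_k}$. Then $\mathbb E\|x_{k+1}-\tilde m_k\|^2\le r^2$. Summing over $k$,

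$$\mathbb E\|x_\alpha-\tilde m_\alpha\|^2\le r^2+4/K'\le2r^2.$$

By (7), the expected gap of the output is at most $55e^2\epsilon$. The gap is therefore at most $220e^2\epsilon$ with probability at least $3/4$.

Finally, $V$ is $(2\Lambda/T+2/r^2)$-Lipschitz on $\mathcal B$ and differs from the observed potential by at most one. Lemma 3 generates all $O(r^{-4})$ samples at polynomial cost, with total variation errors summing to at most $1/12$. Coupling with the exact run completes the proof. ∎

### 5.3. Proof of Theorem 3

Take all components equal, and draw $v$ uniformly from the unit sphere. Call a vector $y$ *blind* if $|\langle v,y\rangle|\le\mu\|y\|$. By the spherical cap bound, a fixed vector fails to be blind with probability at most $2e^{-d\mu^2/2}=1/(3Q+3)$.

In each construction, the answers to blind queries follow a rule independent of $v$, and every blind feasible point has gap above $\epsilon$. Run the algorithm against that rule. With probability at least $2/3$, all its queries and its output are blind. On this event the true run is identical and fails. Averaging over $v$ gives a fixed hard instance.

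**(a)** Let $\Omega=\frac12\mathcal B$ and $a=5\epsilon$. Write $y=x/(6a)$ and $\theta=e^{-\|y\|^2/2}$, and define

$$F(x)=\tfrac14\|x\|^2-a\theta\langle v,x\rangle.$$

Its Hessian has norm at most $\frac12+\frac16(3\|y\|+\|y\|^3)\theta\le1$, and $\|\nabla F\|\le a+\frac12\le1$ on $\Omega$. At blind points the oracle answers $\frac14\|x\|^2$, with error at most $6a^2\mu\|y\|\theta\le100\mu\epsilon^2$. Elsewhere it is exact.

The gradient is $\nabla F(x)=a(3y-\theta v+\theta\langle v,y\rangle y)$. At a blind point,

$$\|3y-\theta v\|^2\ge(1-\mu)(9\|y\|^2+\theta^2)\ge\tfrac34,\qquad\|\theta\langle v,y\rangle y\|\le\tfrac14.$$

Hence $\|\nabla F(x)\|\ge0.6a$. Also $\langle\nabla F(x),x\rangle\ge6a^2(3\|y\|^2-\mu\|y\|)\ge-a/64$. Therefore

$$\mathcal G(x)=\langle\nabla F(x),x\rangle+\tfrac12\|\nabla F(x)\|>a/5=\epsilon.$$

**(b)** Let $\Omega=\mathrm{conv}(\frac\mu2\mathcal B\cup\{\pm v/2\})$ and $F(x)=-3\epsilon\langle v,x\rangle$. In a blind direction $c$, the support function of $\Omega$ equals $\frac\mu2\|c\|$, so the LO can answer as it would for the ball $\frac\mu2\mathcal B$. Taking $c=x$ shows that a blind point lies in $\Omega$ exactly when it lies in this ball. Membership answers therefore agree as well.

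At a blind feasible point, $|F(x)|\le\frac32\epsilon\mu^2\le\delta$, so the function oracle can answer zero. Elsewhere it is exact. The gap at a blind feasible point is at least $\frac32\epsilon(1-\mu^2)>\epsilon$. ∎

### 5.4. Important Lemmas

The first lemma uses the construction of Betke & Henk (1993).

**Lemma 1.** *With $2d$ LO calls one can construct a frame $(x_0,Z_0)$ such that every frame satisfies $\log\det A-\log\det A_0\le3d\log d$.*

*Proof.* For $j=1,\dots,d$, choose a unit vector $b_j$ orthogonal to $z_1,\dots,z_{j-1}$. Let $p_j^+$ and $p_j^-$ maximize and minimize $\langle b_j,\cdot\rangle$ over $\Omega$, and put $z_j=p_j^+-p_j^-$. Set

$$x_0=\frac1{2d}\sum_j(p_j^++p_j^-),\qquad Z_0=\frac1{2d}[z_1,\dots,z_d].$$

The matrix $(\langle b_j,z_i\rangle)$ is triangular, and its diagonal entries are the positive widths of $\Omega$ in the directions $b_j$. Thus $Z_0$ is invertible, and $(x_0,Z_0)$ is a frame by convexity.

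The $d$ supporting slabs intersect in a parallelepiped containing $\Omega$, whose volume is

$$\frac{\prod_j\langle b_j,z_j\rangle}{|\det[b_1,\dots,b_d]|}=|\det[z_1,\dots,z_d]|=(2d)^d\sqrt{\det A_0}.$$

For any frame, $\Omega$ contains the ellipsoid $x+A^{1/2}\mathcal B$, whose volume is at least $(2/\sqrt d)^d\sqrt{\det A}$. Comparing the two volumes proves the claim. ∎

**Lemma 2.** *For a frame with $m$ columns, $\mathrm{Est}(f,x,B)$ fails its feasibility test with probability at most $64jm\,e^{-\kappa^2/2}$. If $\kappa\delta\le\nu=\epsilon s/\kappa$, then in the virtual run*

$$\mathbb E\|\mathrm{Est}(f,x,B)-B^\top\nabla f(x)\|^2\le(12\nu)^2.$$

*Proof.* A standard Gaussian $p\times j$ matrix has $\sigma_{\min}<\sqrt p-\sqrt j-t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Our conditioning event therefore has probability at least $1/2$, and conditioning at most doubles any nonnegative expectation.

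Before conditioning, $Z^\top A^{-1}U_l$ is a centered Gaussian with covariance at most $Z^\top A^{-1}Z/\kappa^2\preceq I/\kappa^2$. A union bound proves the first claim.

For the second, let $\Pi$ be the projection onto $\Omega-x$, used only in this analysis. Define

$$R(U)=f(x+\Pi U)-f(x)-\langle\nabla f(x),\Pi U\rangle.$$

Smoothness and $\Pi0=0$ give $|R(U)-R(U')|\le\max\{\|U\|,\|U'\|\}\|U-U'\|$. Let $U=B\xi/\kappa$ with $\xi$ standard Gaussian. Since $\|B\|\le s$, the Gaussian Poincaré inequality yields

$$\mathbb E\Big(\frac{R(U)-R(-U)}2\Big)^2\le\mathrm{Var}\,R(U)\le\frac{s^2}{\kappa^2}\mathbb E\|U\|^2\le\frac{ds^4}{\kappa^4}\le\frac{\nu^2}{\kappa^2}.$$

Whether or not $U_l$ passes the test, the residual $\varrho_l=y_l-\langle B^\top\nabla f(x),\xi_l\rangle$ satisfies

$$|\varrho_l|\le\kappa\delta+\frac\kappa2|R(U_l)-R(-U_l)|.$$

After conditioning, $\mathbb E\varrho_l^2\le8\nu^2$. The squared estimation error is at most $\|\varrho\|^2/j$, whose expectation is at most $128\nu^2$. ∎

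The last lemma is the known sampling theorem for approximately log-concave densities, specialized to a ball.

**Lemma 3** (Applegate & Kannan, 1991; Belloni et al., 2015, Section 4). *Let $V$ be convex and $\beta$-Lipschitz on $\mathcal B$, and let $\tilde V$ be measurable with $|\tilde V-V|\le1$. Using $\mathrm{poly}(d,\beta,1/\eta)$ evaluations of $\tilde V$, one can generate a point whose law is within total variation distance $\eta$ of the density on $\mathcal B$ proportional to $e^{-\tilde V}$.*
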